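# Which Error Curves Are Possible for LSTD(λ)?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the error of LSTD(λ) can depend on λ. Tagorti and Scherrer (2014) bound it by a term that decreases with λ plus a term that increases with λ, and report that the best λ seems to grow with the number of samples. We determine, up to closure and a scaling of the variance, all pairs of bias and variance curves that occur under their assumptions. After a change of variable, the possible limits of the algorithm form a ball of the Hardy space, while the variance is arbitrary. We deduce the optimal approximation factor attainable from any finite set of values of λ. We also show that the best λ can follow any prescribed finite sequence as the sample grows. The worst-case loss in asymptotic risk from using a nondecreasing schedule is a factor of order $(1-\gamma)^{-1}$, and of order $(1-\gamma)^{-2/5}$ when the variance comes from white noise on the rewards.

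## 1 Introduction

LSTD(λ) (Boyan, 2002) estimates a linear approximation of a value function from one trajectory of a Markov chain. The parameter λ is usually described as trading bias for variance.

Tsitsiklis and Van Roy (1997) bounded the bias by a decreasing function of λ. Under a mixing assumption, Tagorti and Scherrer (2014) bounded the estimation error by a quantity whose leading term increases with λ. In their simulations, the best λ appears to be a monotone function of the number of samples, in agreement with these bounds. We ask how much of this picture could be made into a theorem about the errors themselves. We answer by describing all the error curves that occur, in the spirit of the description of GMRES convergence curves by Greenbaum, Pták and Strakoš (1996).

Section 2 recalls the algorithm and the known bounds. Section 3 describes the possible limits (Theorem 1) and variances (Theorem 2), and derives the consequences for the choice of λ (Corollaries 1 and 2, Theorem 3). Section 4 gives the proofs, with two lemmas deferred to the appendices. Section 5 lists open questions.

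## 2 LSTD(λ) and Related background

Let $(X_i)$ be a stationary, irreducible and aperiodic Markov chain on a finite or countable space, with kernel $P$ and stationary law $\mu$. Fix a discount factor $\gamma\in(0,1)$. A bounded reward $r$ has value function $v=(I-\gamma P)^{-1}r$. Norms and inner products of functions are those of $L^2(\mu)$, so $\|P\|\le1$.

**Assumption 1.** The features $\phi=(\phi_1,\dots,\phi_d)^T$ are bounded and linearly independent.

Write $\Phi\theta=\sum_l\theta_l\phi_l$. Let $\mathcal S$ be the span of the features and $\Pi$ the orthogonal projection onto $\mathcal S$. For $\lambda\in[0,1]$, put
$$\rho=\lambda\gamma,\qquad L_\lambda=(I-\gamma P)(I-\rho P)^{-1}.$$
From $n$ transitions, LSTD(λ) computes the traces $z_i=\sum_{k=0}^{i-1}\rho^k\phi(X_{i-k})$ and
$$\hat A_\lambda=\frac1n\sum_{i=1}^n z_i\big(\phi(X_i)-\gamma\phi(X_{i+1})\big)^T,\qquad \hat b_\lambda=\frac1n\sum_{i=1}^n z_i\,r(X_i).$$
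It returns $\hat v_{\lambda,n}=\Phi\hat A_\lambda^{-1}\hat b_\lambda$. If $\hat A_\lambda$ is singular for some λ, we set all the estimates to zero.

The limits of $\hat A_\lambda$ and $\hat b_\lambda$ are $A_\lambda=(\langle\phi_k,L_\lambda\phi_l\rangle)_{k,l}$, which is invertible, and $b_\lambda=(\langle\phi_k,L_\lambda v\rangle)_k$ (Nedić and Bertsekas, 2003). Put $\theta_\lambda=A_\lambda^{-1}b_\lambda$. The limit $v_\lambda=\Phi\theta_\lambda$ of the algorithm is the unique element of $\mathcal S$ such that
$$\Pi L_\lambda(v-v_\lambda)=0. \tag{1}$$
In particular $v_1=\Pi v$. The bound of Tsitsiklis and Van Roy, in the refined form due to Papavassiliou, is
$$\|v-v_\lambda\|\le\frac{\|v-\Pi v\|}{\sqrt{1-\bar\gamma^2}},\qquad \bar\gamma=\frac{\gamma(1-\lambda)}{1-\lambda\gamma}. \tag{2}$$
Tagorti and Scherrer bound $\|\hat v_{\lambda,n}-v_\lambda\|$ by $\tilde O(n^{-1/2})$ with high probability. Their leading term depends on λ through the factor $\big(1+\lceil\log n/\log(1/\rho)\rceil\big)^{1/2}$.

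## 3 Main results

We keep their mixing assumption.

**Assumption 2.** The coefficients $\beta_i=\sum_x\mu(x)\|P^i(x,\cdot)-\mu\|_{TV}$ satisfy $\beta_i\le\bar\beta e^{-ci^\kappa}$ for some $\bar\beta,c,\kappa>0$.

A *problem* is a triple $(P,\phi,r)$ satisfying Assumptions 1 and 2. The discount factor is fixed and arbitrary. Our first result uses the variable
$$s(\lambda)=\frac{\gamma(1-\lambda)}{1-\lambda\gamma^2},$$
which decreases from $\gamma$ to $0$.

**Theorem 1.**

(i) *For every problem there are $u_1,u_2,\ldots\in\mathcal S$ such that, for all $\lambda\in[0,1]$,*
$$v_\lambda=\Pi v+\sum_{j\ge1}s(\lambda)^j\,u_j,\qquad\text{and}\qquad \sum_{j\ge1}\|u_j\|^2\le\|v-\Pi v\|^2 .$$

(ii) *Conversely, let $f(s)=\sum_{j\ge0}f_js^j$, with $f_j\in\mathbb R^d$, have radius of convergence greater than 1. Let $\epsilon>0$ satisfy $\epsilon^2>\sum_{j\ge1}\|f_j\|^2$. Then some problem with $d$ orthonormal features has $\|v-\Pi v\|=\epsilon$ and $\theta_\lambda=f(s(\lambda))$ for all $\lambda\in[0,1]$.*

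By truncating and shrinking the series, every curve allowed by (i) is a uniform limit of curves produced by (ii). The description is thus complete up to closure. It determines how far (2) can be improved, even when several values of λ are combined.

**Corollary 1.** *Let $\lambda_1,\dots,\lambda_k\in[0,1)$ be distinct. Put $s_j=s(\lambda_j)$, $\bar s=s_1\cdots s_k$ and*
$$c_j=\frac{\bar s}{1-\bar s^2}\,\frac{1-s_j^2}{s_j}\prod_{l\ne j}\frac{1-s_js_l}{s_l-s_j}.$$
*For every problem,*
$$\Big\|v-\sum_{j=1}^k c_jv_{\lambda_j}\Big\|\le\frac{\|v-\Pi v\|}{\sqrt{1-\bar s^2}}.$$
*No function of $(P,\phi,v_{\lambda_1},\dots,v_{\lambda_k})$, linear or not, achieves a smaller constant on all problems.*

For $k=1$, the optimal constant is obtained by replacing $\bar\gamma$ with $s(\lambda)$ in (2). So (2) is not tight for any $\lambda\in(0,1)$. For general $k$, individual factors $\alpha_j$ combine into a factor $\alpha$ given by $1-\alpha^{-2}=\prod_j(1-\alpha_j^{-2})$. The weights do not depend on the problem. They can, however, multiply the estimation error by up to $\sum_j|c_j|$, which is large when the $\lambda_j$ are close together.

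We turn to the estimation error. Define the squared bias, the asymptotic variance and the asymptotic risk by
$$B(\lambda)=\|v-v_\lambda\|^2,\qquad V(\lambda)=\lim_{n\to\infty} n\,\mathbb E\big\|\Phi A_\lambda^{-1}(\hat b_\lambda-\hat A_\lambda\theta_\lambda)\big\|^2,\qquad R_n=B+\frac Vn .$$
The limit exists and is continuous in λ (Lemma 1). The next result says that any bias curve can be paired with a variance curve of any shape.

**Theorem 2.** *Take a problem with $d$ features and squared bias $B$, and a continuous function $W:[0,1]\to[0,\infty)$. There are problems $\mathcal P_N$, $N\ge1$, with $d+1$ features and the following properties.*

(a) *The squared bias of $\mathcal P_N$ is $B$.*

(b) *Its variance $V_N$ satisfies $V_N/N\to W$ uniformly.*

(c) *For every integer $t\ge1$, its realized error curve $\lambda\mapsto\|v-\hat v_{\lambda,tN}\|^2$ converges in distribution in $C[0,1]$ to $B+Z^2W/t$, where $Z$ is standard normal.*

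**Corollary 2.** *Let $\ell_1,\dots,\ell_k\in[0,1]$ and $\eta>0$. There are a problem with two features and sample sizes $n_1<\dots<n_k$ such that, for each $j$, every minimizer of $R_{n_j}$ is within $\eta$ of $\ell_j$. With probability at least $1-\eta$, the same holds simultaneously for the minimizers of the realized errors $\|v-\hat v_{\lambda,n_j}\|$.*

For example, along one trajectory the best λ can swing between nearly 1 and nearly 0 any given number of times.

To measure the cost of such reversals, call *price* of a pair $(B,V)$ the infimum of the $C\ge1$ for which some nondecreasing sequence $(\lambda_n)$ satisfies
$$R_n(\lambda_n)\le C\min_\lambda R_n(\lambda)\qquad\text{for all }n .$$
The sequence may depend on the problem.

The construction for Theorem 2 concentrates the noise on rare transitions, so we also consider noise that is spread evenly. If independent centered noise of variance $\sigma^2$ is added to each observed reward, the variance becomes $V+\sigma^2U$, where
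$$U(\lambda)=\mathbb E\|\Phi A_\lambda^{-1}z\|^2,\qquad z=\sum_{k\ge0}\rho^k\phi(X_{-k}).$$
The term $\sigma^2U$ dominates for large $\sigma$.

**Theorem 3.**

(i) *The supremum over all problems of the price of $(B,V)$ lies in $[1+E_\gamma,\,2+E_\gamma]$, where*
$$E_\gamma=\max_{\lambda\in[0,1]}\frac{\gamma^4\lambda^2(1-\lambda)^2}{(1-\gamma^2)(1-\lambda^2\gamma^2)}\;\sim\;\frac{5\sqrt5-11}{4(1-\gamma)}\qquad(\gamma\to1).$$

(ii) *Let $H=(1+\gamma)/(1-\gamma)$. The supremum over all problems and all $\sigma>0$ of the price of $(B,\sigma^2U)$ lies in $[c_0H^{2/5},\,2H^{2/5}]$, for a universal constant $c_0>0$.*

**Remark 1.** The closest earlier results on the bias are the following. Bertsekas (1995) used deterministic paths to show that it can deteriorate as λ decreases, and our chain for Theorem 1(ii) is of a similar kind. Yu and Bertsekas (2010) and Scherrer (2010) give the exact factor for one projected equation with a given chain and given features. Mou, Pananjady and Wainwright (2020) and Amortila, Jiang and Szepesvári (2023) prove optimality of approximation factors for one-step data. Theorem 1 describes the joint behavior at all values of λ.

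On the statistical side, Singh and Dayan (1998) compute exact error curves for lookup tables, and Mou et al. (2021) give instance-dependent bounds for TD(λ). Duan and Wainwright (2022) show that a longer look-ahead can reduce the estimation error under misspecification, so a variance that decreases with the look-ahead is not itself new. To our knowledge, the arbitrariness of the variance and of the best λ, and the prices in Theorem 3, are new.

**Remark 2.** The tools are classical. The energy balance behind Theorem 1(i) and Lemma 2 comes from the model theory of contractions (de Branges and Rovnyak, 1966; Sz.-Nagy and Foias, 1970). Blaschke products are the usual extremal functions in optimal recovery (Micchelli and Rivlin, 1977). The combination in Corollary 1 is a form of Richardson extrapolation, which Bach (2020) applies to regularization parameters.

## 4 Proofs of Theorems 1–3

We first treat the limit curve, then attach an independent chain that sets the variance, and finally compute the prices. We use the map
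$$m(z)=\frac{\gamma-z}{1-\gamma z}.$$
It is an involution of the closed unit disc, and $s(\lambda)=m(\rho)$. Moreover $|m'(z)|=(1-\gamma^2)/|1-\gamma z|^2$.

### 4.1 Proof of Theorem 1 and Corollary 1

**Part (i).** Let $Q=(\gamma I-P)(I-\gamma P)^{-1}$. For $x=(I-\gamma P)y$,
$$\|x\|^2-\|Qx\|^2=(1-\gamma^2)\big(\|y\|^2-\|Py\|^2\big)\ge0,$$
so $\|Q\|\le1$. Write $s=s(\lambda)$. Since $\rho=m(s)$,
$$I-sQ=\big[(1-\gamma s)I-(\gamma-s)P\big](I-\gamma P)^{-1}=(1-\gamma s)L_\lambda^{-1}. \tag{3}$$
By (1) and (3), there is a $y\perp\mathcal S$ with
$$v-v_\lambda=y-sQy. \tag{4}$$

Put $\Pi^\perp=I-\Pi$, $w_0=\Pi^\perp v$ and $w_j=\Pi^\perp Qw_{j-1}$. Applying $\Pi^\perp$ to (4) gives $w_0=(I-s\Pi^\perp Q)y$, so $y=\sum_{j\ge0}s^jw_j$. Applying $\Pi$ gives
$$v_\lambda=\Pi v+s\Pi Qy=\Pi v+\sum_{j\ge1}s^ju_j,\qquad u_j=\Pi Qw_{j-1}.$$
The $u_j$ do not depend on λ. They satisfy $\|u_j\|^2+\|w_j\|^2=\|Qw_{j-1}\|^2\le\|w_{j-1}\|^2$. Summing over $j$ proves (i).

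**Part (ii).** The function $F=f\circ m$ is analytic near a closed disc of some radius $R\in(1,1/\gamma)$. Let $q\in(1/R,1)$.

The states are triples $(l,\xi,k)$, with a branch $l\in\{1,\dots,d+1\}$, a sign $\xi=\pm1$ and an age $k\ge0$. With probability $q$, the age increases by one. Otherwise the chain restarts at age 0, with a uniform branch and a uniform sign. This chain is irreducible and aperiodic, with $\beta_i\le q^i$ and
$$\mu(l,\xi,k)=\frac{(1-q)q^k}{2(d+1)}.$$

Let $c^2=(d+1)(1-q\gamma^2)/(1-q)$. Identify a bounded sequence $(a_k)$ on branch $l$ with the function equal to $c\,\xi a_k$ on that branch and to zero elsewhere. Sequences on different branches are orthogonal. The sign drawn at a restart is centered, so within each branch
$$(Pa)_k=qa_{k+1},\qquad \langle a,a'\rangle=(1-q\gamma^2)\sum_kq^ka_ka'_k.$$
For $l\le d$, let $\phi_l$ be the sequence $(\gamma^k)$ on branch $l$. These features are orthonormal.

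Take a sequence $a$ on branch $l\le d$ and put $y=(I-\rho P)^{-1}a$. A telescoping sum gives
$$\frac{\langle\phi_l,L_\lambda a\rangle}{1-q\gamma^2}=\sum_k(q\gamma)^k(y_k-q\gamma y_{k+1})=y_0=\sum_k(q\rho)^ka_k. \tag{5}$$
In particular, $A_\lambda=\frac{1-q\gamma^2}{1-q\gamma\rho}I$.

Now define vectors $a_k\in\mathbb R^d$ by
$$\sum_ka_k(qz)^k=\frac{F(z)}{1-q\gamma z}.$$
Cauchy's estimate gives $\|a_k\|=O((qR)^{-k})$, so they are bounded. On branch $l\le d$, let $v$ be the sequence of their $l$-th coordinates. On the last branch, let $v$ be a constant sequence, to be chosen below. Set $r=(I-\gamma P)v$. By (5),
$$\theta_\lambda=(1-q\gamma\rho)\sum_k(q\rho)^ka_k=F(\rho)=f(s(\lambda)).$$

It remains to adjust $\|v-\Pi v\|$. On the first $d$ branches, $v-\Pi v$ is the sequence $a_k-\gamma^kf_0$. By Parseval's identity on the circle $|z|=q^{-1/2}$, its squared norm is
$$(1-q\gamma^2)\int_0^{2\pi}\frac{\|F(q^{-1/2}e^{it})-f_0\|^2}{|1-\sqrt q\,\gamma e^{it}|^2}\,\frac{dt}{2\pi}.$$
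As $q\to1$, this tends to
$$\int_0^{2\pi}\|f(m(e^{it}))-f_0\|^2\,|m'(e^{it})|\,\frac{dt}{2\pi}=\sum_{j\ge1}\|f_j\|^2<\epsilon^2 .$$
Fix $q$ for which the squared norm is below $\epsilon^2$. Choose the constant on the last branch to supply the difference. This choice does not affect $\theta_\lambda$. ∎

**Proof of Corollary 1.** Let
$$\psi(z)=\prod_j\frac{s_j-z}{1-s_jz}.$$
Then $\psi(0)=\bar s$, $\psi(\infty)=1/\bar s$, and $|\psi|=1$ on the unit circle. Its Taylor coefficients therefore satisfy $\sum_{l\ge1}\psi_l^2=1-\bar s^2$.

The function $g=(1-\bar s\psi)/(1-\bar s^2)$ vanishes at infinity and has simple poles at the $1/s_j$. Computing the residues gives $g(z)=\sum_jc_j/(1-s_jz)$. Its Taylor coefficients $g_l=\sum_jc_js_j^l$ satisfy $g_0=1$ and $\sum_{l\ge1}g_l^2=\bar s^2/(1-\bar s^2)$. By Theorem 1(i) and the Cauchy–Schwarz inequality,
$$\Big\|\sum_jc_jv_{\lambda_j}-\Pi v\Big\|^2=\Big\|\sum_{l\ge1}g_lu_l\Big\|^2\le\frac{\bar s^2}{1-\bar s^2}\|v-\Pi v\|^2 .$$
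The upper bound follows from the Pythagorean theorem.

For the lower bound, apply Theorem 1(ii) with $d=1$, $f=\psi$ and $\epsilon^2>1-\bar s^2$. All the $v_{\lambda_j}$ vanish, for the reward $r$ and also for $-r$. Any rule gives the same output in both cases, so its error is at least $\|v\|$ in one of them. Finally, $\|v\|^2/\epsilon^2=1+\bar s^2/\epsilon^2$ tends to $1/(1-\bar s^2)$ as $\epsilon^2\downarrow1-\bar s^2$. ∎

### 4.2 Proof of Theorem 2 and Corollary 2

The following routine lemma is proved in Appendix A.

**Lemma 1.** *For every problem, $\hat A_\lambda\to A_\lambda$ and $\hat b_\lambda\to b_\lambda$ in probability, uniformly in $\lambda\in[0,1]$. The limit $V(\lambda)$ exists and is continuous.*

We use two further facts.

- **Martingale central limit theorem** (Billingsley, 1961, with the Cramér–Wold device). If $(D_i)$ is a stationary, ergodic, square-integrable martingale difference sequence in a Euclidean space, then $n^{-1/2}\sum_{i\le n}D_i$ converges in law to $\mathcal N(0,\mathbb ED_1D_1^T)$.
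- **Passage to power series.** Suppose random sequences $(M_k)_{k\ge0}$ converge in finite-dimensional distributions and have uniformly bounded second moments. Then the curves $\lambda\mapsto\sum_k\rho^kM_k$ converge in law for the uniform norm. Indeed, the expected supremum of the tail beyond index $k$ is $O(\gamma^k)$.

**The auxiliary chain.** Fix a real polynomial $\zeta(\rho)=\sum_{k=0}^{k_0}\zeta_k\rho^k$ and numbers $p,\tau\in(0,1)$. Put $\zeta_k=0$ for $k>k_0$. A finite chain $Y$ moves as follows.

1. It waits in a state $o$, which it leaves with probability $p$ at each step.
2. On leaving, it draws a uniform sign $\xi$ and visits $(\xi,k_0),(\xi,k_0-1),\dots,(\xi,0)$.
3. It then draws a new uniform sign $\xi'$, visits a state $(\xi',*)$, and returns to $o$.

Each of the levels $k_0,\dots,0,*$ has stationary mass $\bar p=p/(1+(k_0+2)p)$. Define the centered function
$$\chi(o)=0,\qquad \chi(\xi,k)=\xi\tau\zeta_k,\qquad \chi(\xi',*)=\xi'.$$

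Run $Y$ independently of the given chain $X$. On the product chain, take the features $\tilde\phi=(\phi,\chi)$ and the reward
$$r_N=r+\frac{\sqrt N}{\gamma\tau}(I-\gamma P)\chi .$$
Assumptions 1 and 2 hold, since the mixing coefficients of a product are at most the sum of those of its factors.

Centered functions of $Y$ are orthogonal to functions of $X$. Hence the new matrix $\tilde A_\lambda$ is block diagonal, and both $v$ and $v_\lambda$ are shifted by $\sqrt N\chi/(\gamma\tau)$. This proves (a).

Distinct signs are independent, so
$$\langle\chi,P^j\chi\rangle=\bar p\Big(\mathbf 1_{j=0}+\tau^2\sum_k\zeta_k\zeta_{k+j}\Big).$$
The last diagonal entry of $\tilde A_\lambda$ is therefore $\bar p\,a(\lambda)$, where $a$ does not depend on $p$ and $a=1+O(\tau^2)$ uniformly in λ. Also $\|\chi\|^2=\bar p\,a(1)$.

**Letting $N\to\infty$.** Let $n=tN$. The estimate is linear in the reward. By Lemma 1, the part due to $r$ converges uniformly to the original $v_\lambda$. The estimation error due to the second part of $r_N$ is
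$$\frac1{\tau\sqrt t}\,\tilde\Phi\hat A_\lambda^{-1}\sum_k\rho^kM_{n,k},\qquad M_{n,k}=\frac1{\sqrt n}\sum_{i=k+1}^n\tilde\phi(X_{i-k},Y_{i-k})\,\Delta_i .$$
Here $\hat A_\lambda$ is computed with the new features, and $\Delta_i=\chi(Y_{i+1})-P\chi(Y_i)$ is a bounded martingale difference.

The $M_{n,k}$ have uniformly bounded second moments. They converge jointly to centered Gaussian vectors $M_k=(M'_k,M''_k)\in\mathbb R^d\times\mathbb R$, with
$$\mathbb EM_kM_l^T=\mathbb E\big[\tilde\phi(X_{-k},Y_{-k})\,\tilde\phi(X_{-l},Y_{-l})^T\Delta_0^2\big].$$
The realized error curve thus converges in law to
$$\big\|v-v_\lambda-t^{-1/2}g_1(\lambda)\big\|^2+t^{-1}g_2(\lambda)^2, \tag{6}$$
where
$$g_1(\lambda)=\frac1\tau\Phi A_\lambda^{-1}\sum_k\rho^kM'_k,\qquad g_2(\lambda)=\frac{\sqrt{a(1)}}{a(\lambda)}\sum_k\rho^k\frac{M''_k}{\tau\sqrt{\bar p}}.$$
The square root of the asymptotic variance is a seminorm in the reward, and the variance due to $r$ is bounded in λ. Hence, uniformly in λ,
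$$V_N/N\to\mathbb E\|g_1\|^2+\mathbb Eg_2^2. \tag{7}$$

**Letting $p\to0$.** The variable $\Delta_0$ vanishes unless a sign is drawn at that step, an event of probability $2\bar p$. So, uniformly in $k$ and $p$, we have $\mathbb E\|M_k\|^2=O(\bar p)$. In particular, $\mathbb E\sup_\lambda\|g_1\|^2\to0$.

Fix $k$ and $l$. The time window $[-\max(k,l),1]$ meets two distinct excursions from $o$ with probability $O(p^2)$. Outside this event, the product $\chi(Y_{-k})\chi(Y_{-l})\Delta_0^2$ equals $\tau^2\zeta_k\zeta_l$ if $Y_0$ is at level 0, and is zero otherwise. Therefore
$$\frac{\mathbb EM''_kM''_l}{\tau^2\bar p}\to\zeta_k\zeta_l .$$
It follows that $g_2$ converges in law to $Z\zeta(\rho)\sqrt{a(1)}/a(\lambda)$. By dominated convergence, its second moment converges uniformly as well.

**Conclusion of the proof.** Let $\tau\to0$. Then let $\zeta(\lambda\gamma)$ tend uniformly to $\sqrt{W(\lambda)}$, using the Weierstrass theorem. The curve (6) tends in law to $B+Z^2W/t$, and the limit in (7) tends uniformly to $W$. These modes of convergence are metrizable, and $t$ takes countably many values. A diagonal choice of $(p,\tau,\zeta)$ as functions of $N$ gives (b) and (c). ∎

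**Proof of Corollary 2.** Move the $\ell_j$ by less than $\eta/2$ so that they are distinct points of $(0,1)$. Take a real polynomial $f$ with $f(0)=0$ and $f(s(\ell_j))=\sqrt{k-j}$. Theorem 1(ii) gives a problem with one feature for which $B\ge\epsilon^2$ and $B(\ell_j)=\epsilon^2+k-j$. Choose disjoint open intervals $I_j\subset(0,1)$ around the $\ell_j$, of length less than $\eta/2$, on which $|B-B(\ell_j)|<1/4$.

Choose an integer $K\ge 1$ with $\mathbb P(1/K\le Z^2\le K)>1-\eta/k$. Put $D=4kK^2$ and $t_j=4KD^j$. Take a continuous $W$ with $W(\ell_j)=D^j$, $W\ge D^j$ on $I_j$, and $W=D^{k+1}$ outside these intervals. For $x\in[1/K,K]$, the function $B+xW/t_j$ is

- at most $B(\ell_j)+1/4$ at $\ell_j$;
- at least $B(\ell_j)+3/4$ on $I_i$ for $i<j$;
- at least $\epsilon^2+k\ge B(\ell_j)+1$ at every other point outside $I_j$.

It therefore belongs to the open set $\{g\in C[0,1]:g(\ell_j)<\min_{[0,1]\setminus I_j}g\}$. Apply Theorem 2 with $n_j=t_jN$ and $N$ large. Parts (a) and (b), with $x=1$, give the claim about $R_{n_j}$. Part (c), the portmanteau theorem and a union bound give the claim about the realized errors. ∎

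### 4.3 Proof of Theorem 3

Let $\lambda_n^*$ minimize $R_n$. Adding the optimality inequalities at two sample sizes shows that
$$V(\lambda_n^*)\text{ is nondecreasing in }n,\quad\text{and hence}\quad B(\lambda_n^*)\text{ is nonincreasing.} \tag{8}$$
The same holds with $\sigma^2U$ in place of $V$. Write $\epsilon=\|v-\Pi v\|$.

**Upper bound in (i).** Let $\lambda'<\lambda$, $a=s(\lambda)$ and $b=s(\lambda')$, so that $0\le a<b\le\gamma$. In $\ell^2$, put $e_a=(a^j)_{j\ge1}$ and decompose $e_a=\alpha e_b+e$ with $e\perp e_b$. Then $0\le\alpha\le1$ and
$$\|e\|^2=\frac{a^2}{1-a^2}\Big(\frac{b-a}{1-ab}\Big)^2\le\frac{a^2\,m(a)^2}{1-a^2}=\frac{\gamma^4\lambda^2(1-\lambda)^2}{(1-\gamma^2)(1-\lambda^2\gamma^2)}\le E_\gamma. \tag{9}$$
The first inequality is an equality when $\lambda'=0$.

Theorem 1(i) now gives $\|v_\lambda-\Pi v\|\le\|v_{\lambda'}-\Pi v\|+\epsilon\sqrt{E_\gamma}$. By the Cauchy–Schwarz inequality,
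$$B(\lambda)\le\epsilon^2+(1+E_\gamma)B(\lambda')\le(2+E_\gamma)B(\lambda').$$
Take the schedule $\lambda_n=\max_{n'\le n}\lambda^*_{n'}$. It satisfies $B(\lambda_n)\le(2+E_\gamma)B(\lambda^*_n)$, and (8) gives $V(\lambda_n)\le V(\lambda_n^*)$.

**Lower bound in (i).** Let $\ell\in(0,1)$ attain the maximum that defines $E_\gamma$. Let $e$ be the vector in (9) for $\lambda=\ell$ and $\lambda'=0$. Apply Theorem 1(ii) with $f_0=0$, $(f_j)_{j\ge1}=e/\|e\|$ and any $\epsilon>1$. Then $B(0)=\epsilon^2$ and $B(\ell)=\epsilon^2+E_\gamma$.

Given $\eta>0$, choose an open interval $I\subset(0,1)$ around $\ell$ on which $B\ge B(\ell)-\eta$. For $K>B(\ell)$, take a continuous $W\ge0$ with $W(\ell)=0$, $W=K$ to the left of $I$, and $W=K^3$ to its right. In Theorem 2, $R_{tN}$ converges uniformly to $B+W/t$. In this limit:

- At $t=1$, a choice outside $I$ has risk at least $K$, while $\ell$ has risk $B(\ell)$.
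- At $t=K^2$, with $K$ an integer, a choice in $I$ or to its right has risk at least $B(\ell)-\eta$, while $\lambda=0$ has risk $\epsilon^2+1/K$.

A nondecreasing schedule incurs one of these two losses. Let $N\to\infty$, then $K\to\infty$, $\eta\to0$ and $\epsilon\downarrow1$. This gives the bound $1+E_\gamma$.

As $\gamma\to1$, the quantity $(1-\gamma^2)E_\gamma$ increases to $\max_\lambda\lambda^2(1-\lambda)/(1+\lambda)$. This maximum is attained at $\lambda=(\sqrt5-1)/2$ and equals $(5\sqrt5-11)/2$.

**Preliminaries for (ii).** We parametrize by
$$h=\frac{1+\rho}{1-\rho}\in[1,H],$$
which increases with λ, and we put $\Lambda=H^{2/5}$. Since $(1+s)/(1-s)=H/h$, Theorem 1(i) gives
$$\epsilon^2\le B(h)\le\frac{\epsilon^2}{1-s^2}\le\epsilon^2\,\frac Hh. \tag{10}$$
Unlike $V$, the function $U$ cannot vary quickly. The next lemma is proved in Appendix B.

**Lemma 2.** *For every problem and all $h,h'\in[1,H]$,*
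$$U(h)\le2\max(h/h',\,h'/h)^2\,U(h').$$
*For a single feature of norm one, put $C_k=\langle\phi,P^k\phi\rangle$ and $G=A_\lambda^{-1}\sum_k\rho^kC_k$. Then $G^2\le U\le G^2+2hG$.*

**Upper bound in (ii).** Let $h_n^*$ be optimal at sample size $n$. Say that $h$ *covers* $n$ if $B(h)\le2\Lambda B(h_n^*)$ and $U(h)\le2\Lambda U(h_n^*)$. It suffices to cover all $n$ by a nondecreasing schedule.

Let $h_3$ minimize $U$ on $[\Lambda^{3/2},H]$. Call $n$ *late* if $U(h_n^*)\ge U(h_3)/(2\Lambda)$, and *early* otherwise. By (8), early sizes precede late ones. By (10), $h_3$ covers all late sizes. Comparison with the point $\Lambda^{3/2}$ in Lemma 2 gives
$$U(h_3)\le2\Lambda\,U(h)\ \text{ for }h\ge\Lambda,\qquad U(h_3)\le2\Lambda^2\,U(h)\ \text{ for }h\ge\sqrt\Lambda. \tag{11}$$
In particular, $h_n^*<\Lambda$ for early $n$. Suppose that early sizes exist, and let $U_0=\min U$.

*Case 1: $U(h_3)\le2\Lambda^2U_0$.* Let $h_1$ minimize $B$ on $\{h\le\Lambda:U(h)\le U(h_3)/(2\Lambda)\}$. This set contains every early $h_n^*$, and $U(h_1)\le\Lambda U_0$. So $h_1$ covers all early sizes. The schedule uses $h_1$, then $h_3$.

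*Case 2: $U(h_3)>2\Lambda^2U_0$.* By (11), $U_0$ is attained in $[1,\sqrt\Lambda]$. Let $h_1$ and $h_2$ minimize $B$ on $[1,\sqrt\Lambda]$ and $[\sqrt\Lambda,\Lambda]$ respectively. Lemma 2 gives $U(h_1)\le2\Lambda U_0$. So $h_1$ covers the early sizes with $B(h_n^*)\ge B(h_1)$, which form an initial segment by (8). The other early sizes have $h_n^*\in[\sqrt\Lambda,\Lambda]$, and $h_2$ covers them by Lemma 2. The schedule uses $h_1$, then $h_2$, then $h_3$.

**Lower bound in (ii).** A price is at least 1, so we may assume that $H$ is large. The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide universal constants.

We first build the bias. Let $s_0=(\Lambda-1)/(\Lambda+1)$ and
$$f(s)=s\,m(s)\,\frac{\sqrt{1-s_0^2}}{1-s_0s}.$$
Since $|s\,m(s)|=1$ on the unit circle, $\sum_jf_j^2=1$. Apply Theorem 1(ii) with $\epsilon^2=2$. For $3\le h\le\Lambda^{3/2}$ we have $m(s)=\rho\ge1/2$ and $s\ge s_0$. Hence
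$$B=2\ \text{ at }h=1,\qquad B\ge\frac{s_0^2}{4(1-s_0^2)}\gtrsim\Lambda\ \text{ for }3\le h\le\Lambda^{3/2}. \tag{12}$$

We next build the variance. Let $J=\lceil\sqrt\Lambda\rceil$, $\omega=2\pi/J$ and $w=1/\Lambda$. Consider the rotation $(\xi,j)\mapsto(\xi,j+1)$ on $\{\pm1\}\times\mathbb Z/J\mathbb Z$, with the uniform law. The feature $\sqrt{1-w}\,\xi+\sqrt{2w}\cos(\omega j)$ is centered and has $C_k=1-w+w\cos(\omega k)$. Thus $\sum_k\rho^kC_k\asymp h$, and
$$\sum_k\rho^k(C_k-C_{k+1})=\frac{w(1+\rho)(1-\cos\omega)}{(1-\rho)^2+2\rho(1-\cos\omega)}\asymp\frac{h^2}{\Lambda(\Lambda+h^2)}.$$
Using $A_\lambda=\sum_k\rho^k(C_k-\gamma C_{k+1})$, we obtain
$$\frac1G\asymp\Lambda^{-5/2}+\frac{h}{\Lambda(\Lambda+h^2)}.$$

To satisfy our assumptions, resample the state uniformly with probability $1-q$ at each step. This multiplies $C_k$ by $q^k$, and so preserves the estimate of $G$ when $q$ is close enough to 1. Since $G\gtrsim h$, Lemma 2 shows that the function $U$ of this chain, call it $U_1$, satisfies $U_1\asymp G^2$. Therefore
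$$U_1\asymp\Lambda^4\ \text{ for }h\le3,\qquad U_1\asymp\Lambda^3\ \text{ at }h=\sqrt\Lambda,\qquad U_1\asymp\Lambda^5\ \text{ for }h\ge\Lambda^{3/2}. \tag{13}$$

Take the product of the first problem with $M$ independent copies of this chain, each with its own feature and no reward. As in Section 4.2, the matrices are block diagonal. So $B$ is unchanged and the functions $U$ add up. For $M$ large, $U\asymp MU_1$. Let $\sigma=1$. By (10), (12) and (13):

- At $n=M$, every $h\le3$ has risk $\gtrsim\Lambda^4$, while $h=\sqrt\Lambda$ has risk $\lesssim\Lambda^3$.
- At $n=\lceil M\Lambda^4\rceil$, every $h\ge3$ has risk $\gtrsim\Lambda$, while $h=1$ has risk $\lesssim1$.

A nondecreasing schedule loses a factor $\gtrsim\Lambda$ at one of these two sizes. ∎

## 5 Conclusion and Future Work

Under the assumptions of Tagorti and Scherrer, the limit of LSTD(λ) obeys one quadratic inequality, and the shape of its variance obeys no constraint. This gives the optimal form of the approximation term in their global bound. It also shows that the monotonicity seen in their simulations does not follow from their assumptions, and that relying on it can cost a power of the horizon.

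Several questions remain. The mixing constants and the conditioning of our examples depend on the target curves and on the tolerance. It would be useful to know which curves survive when these quantities are bounded. Theorem 3 concerns the asymptotic risk, and its second lower bound uses many features. We do not know the price under white noise in fixed dimension. Finally, monotonicity may still hold for typical problems, such as random Garnet chains with random features.

## A Proof of Lemma 1

Each entry of $\hat A_\lambda$ or $\hat b_\lambda$ has the form $\sum_k\rho^kT_{n,k}$, where
$$T_{n,k}=\frac1n\sum_{i=k+1}^ng(X_{i-k})\,g'(X_i,X_{i+1})$$
and $g,g'$ are bounded. The corresponding entry of $A_\lambda$ or $b_\lambda$ is $\sum_k\rho^kT_k$, where $T_k$ is the mean of one summand.

Summands at distance $l>k+1$ have covariance $O(\beta_{l-k-1})$. Also $|\mathbb ET_{n,k}-T_k|=O(\min(k,n)/n)$. Since $\sum_i\beta_i<\infty$, there is a constant $C$ such that
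$$n\,\mathbb E(T_{n,k}-T_k)^2\le C(k+1)\qquad\text{for all }n,k.$$
Hence $\mathbb E\sum_k\gamma^k|T_{n,k}-T_k|=O(n^{-1/2})$, which proves the uniform convergence.

For two entries and fixed $k,l$, the quantity $n\,\mathbb E[(T_{n,k}-T_k)(T'_{n,l}-T'_l)]$ converges to an absolutely convergent sum of cross-covariances. It is also bounded by $C\sqrt{(k+1)(l+1)}$. By dominated convergence, all second moments of $\sqrt n(\hat A_\lambda-A_\lambda,\hat b_\lambda-b_\lambda)$ converge to continuous functions of λ. The claim about $V$ follows from
$$\hat b_\lambda-\hat A_\lambda\theta_\lambda=(\hat b_\lambda-b_\lambda)-(\hat A_\lambda-A_\lambda)\theta_\lambda. \qquad ∎$$

## B Proof of Lemma 2

**A formula for $U$.** The function $U$ does not depend on the basis of $\mathcal S$, so we take the features orthonormal. Let $C_k=\mathbb E\phi(X_0)\phi(X_k)^T$, $K=\sum_k\rho^kC_k$ and $G=A_\lambda^{-1}K$. Summing the defining series gives
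$$\mathbb Ezz^T=\frac{K+K^T-I}{1-\rho^2},\qquad (1-\lambda)K=I-\lambda A_\lambda .$$
Thus $A_\lambda^{-1}=\lambda I+(1-\lambda)G$, and
$$A_\lambda^{-1}(K+K^T-I)A_\lambda^{-T}=GG^T-\lambda^2(G-I)(G-I)^T .$$
With $S_2=\|G\|_F^2$ and $S_1=\operatorname{tr}(2G-I)$, taking traces yields
$$U=\frac{(1-\lambda^2)S_2+\lambda^2S_1}{1-\rho^2}. \tag{14}$$

**Analytic extension of $G$.** For complex $|s|<1$ and $x$ in the complexification of $\mathcal S$, put $y=(I-s\Pi^\perp Q)^{-1}x$ and $\Theta(s)x=\Pi Qy$. Since $y=x+s\Pi^\perp Qy$,
$$\|\Theta x\|^2+\|\Pi^\perp Qy\|^2=\|Qy\|^2\le\|y\|^2=\|x\|^2+|s|^2\|\Pi^\perp Qy\|^2 .$$
So $\Theta$ is analytic with $\|\Theta\|\le1$.

We also have $(I-sQ)y=(I-s\Theta)x$ and $\Pi y=x$. By (3), $A_\lambda^{-1}=(I-s\Theta(s))/(1-\gamma s)$ at $s=s(\lambda)$. Comparing the two formulas for $A_\lambda^{-1}$, and using continuity at $\lambda=1$, we find
$$G=\frac{I-\gamma\Theta(m(\rho))}{1-\gamma^2}.$$

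The inequality $\|I-(1-\gamma^2)G\|_F^2\le d\gamma^2$ reads $(1-\gamma^2)S_2\le S_1$. The inequality $\|G-I\|_F^2\ge0$ reads $S_1\le S_2$. Substituting these in (14) gives
$$\max\Big(S_2,\frac{S_1}{1-\rho^2}\Big)\le U\le S_2+\frac{S_1}{1-\rho^2}. \tag{15}$$
Since $1/(1-\rho^2)\le h$, this proves the second claim of the lemma.

**Variation of $G$.** The matrix function $\Psi=2G-I$ is analytic for $|\rho|<1$, and its Hermitian part is at least $I/H$. Fix $\rho_0\in[0,\gamma]$ and write $\Psi(\rho_0)=R+iR'$, with $R$ and $R'$ Hermitian. Put $\Omega=R^{-1/2}(\Psi-iR')R^{-1/2}$.

The function $(\Omega-I)(\Omega+I)^{-1}$ is analytic and contractive on the disc, and it vanishes at $\rho_0$. Applying the Schwarz–Pick lemma to its pairings with unit vectors gives $\|\Omega'(\rho_0)\|\le2/(1-\rho_0^2)$.

Now $2G'=R^{1/2}\Omega'R^{1/2}$, $\operatorname{tr}R=S_1$ and $\|R\|_F\le\|R+I\|_F\le2\|G\|_F$. Hölder's inequality for Schatten norms gives, at $\rho_0$,
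$$\|G'\|_F\le\frac{2\|G\|_F}{1-\rho_0^2},\qquad |S_1'|\le\frac{2S_1}{1-\rho_0^2}.$$
Finally, $d\log h/d\rho=2/(1-\rho^2)$, and the logarithmic derivative of $1/(1-\rho^2)$ is smaller than this. So both $\log S_2$ and $\log\big(S_1/(1-\rho^2)\big)$ are 2-Lipschitz functions of $\log h$. The first claim follows from (15). ∎
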